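\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\LARGE \bf Unique Equilibrium without Strategic Complementarity in a\\
Macro Model of Blockchain Mining with Brownian Reward Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether mining is profitable depends on what the other miners do, and static
games of mining participation often have several Nash equilibria.
We study a macro model with a continuum of forward-looking miners who differ
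in operating cost and revise their decisions at a common Poisson rate, while
the logarithm of the reward is driven by a Brownian motion.
We prove that it has exactly one equilibrium for every positive volatility.
We assume that the network state has contracting dynamics, and that the
utility is Lipschitz in this state, increases with the reward at a positive
rate, obeys a growth bound, and makes one decision dominant at each extreme of
the reward.
We assume neither strategic complementarity, nor strategic substitutability,
nor a potential, so reward dilution, lagged difficulty adjustment, and price
feedback may act together.
For the utility of Toda, Kuze, and Ushio with $n$ identical miners per race,
we also determine the hysteresis loop in the limit of small volatility with no
drift. The reward that starts the mining is of order $1/\log n$. The reward
that sustains it is $n^{-\min\{\eta,1\}+o(1)}$, where $\eta$ is the ratio of
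the discount rate to the revision rate.
\end{abstract}

\section{Introduction}
A proof-of-work blockchain such as Bitcoin~\cite{nakamoto} operates only while
miners are willing to pay for hash calculations.
Their decisions interact in opposite directions.
An additional miner dilutes the reward and, after a delay, raises the
difficulty. The same miner also speeds up the chain and makes it more secure,
which can raise the value of the reward.
A designer therefore needs to know at which reward the mining starts, at which
reward it stops, and whether it can stop merely because miners expect it to.

Static games do not settle these questions.
Toda, Kuze, and Ushio~\cite{toda} formulated participation as a noncooperative
game in which full participation and no participation can both be Nash
equilibria. They interpreted this coexistence as hysteresis, observed
numerically that the reward sustaining $n$ identical miners is proportional to
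$1/n$, and left the analysis of a macro model as future work.
Multiple equilibria also appear in other participation
games~\cite{chaidos,zhang} and when the coin price depends on
security~\cite{pagnotta}.
Prat and Walter~\cite{prat} studied entry under a Brownian reward, but in
their model miners interact only through competition.

Frankel and Pauzner~\cite{fp} and Burdzy et~al.~\cite{bfp} discovered that
Brownian payoff shocks make the equilibrium of a binary population game unique
when players revise their decisions at Poisson times.
Guimaraes and Pereira~\cite{gp} extended this to heterogeneous players.
These results require \emph{strategic complementarity}: participation by
others must always make participation more attractive.
Their proofs use iterated dominance to construct a largest and a smallest
equilibrium, and dilution breaks this construction.
In mean field games, the standard condition for uniqueness is the opposite
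monotonicity~\cite{ll}. It can be removed by adding suitable noise to the
population distribution itself~\cite{bccd}, but a fluctuating reward affects
that distribution only through the miners' choices.

In this paper, we show that the uniqueness theorem of Frankel and Pauzner does
not need strategic complementarity.
Under assumptions (A1)--(A3) below, the interaction may have either sign, may
change sign, and may pass through a contracting system of any finite dimension
(Theorem~\ref{thm:main}).
Uniqueness holds among all equilibria, including those that depend on the
history or on extraneous signals.
The proof combines the translation idea of~\cite{fp}, known in analysis as the
sliding method~\cite{bn}, with the concave test functions of Ishii and
Lions~\cite{il}.
We then use the theorem to locate the hysteresis loop and the jump found
in~\cite{toda}.

Section~\ref{sec:model} describes the model.
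Section~\ref{sec:general} proves existence and uniqueness.
Section~\ref{sec:one} studies hysteresis when the state is one-dimensional,
and Section~\ref{sec:num} evaluates the resulting thresholds.

\section{Game Formulation}\label{sec:model}
\subsection{Macro model of miner decision-making}
We consider a continuum of miners with total hash power $1$.
The operating cost $c$ per unit of hash power and time has a distribution
$\nu$, weighted by hash power, on a bounded interval
$[\underline c,\overline c]$.
Atoms are allowed, so all miners may be identical.
Each miner receives revision opportunities at Poisson rate $\lambda>0$, then
decides whether to mine, and keeps this decision until the next opportunity.
The discount rate is $\rho>0$, and we put $\beta=\lambda+\rho$.

Let $\alpha_t\in[0,1]$ be the fraction of the hash power revising at time $t$
that chooses to mine.
The network state $x_t$ and the logarithm $\theta_t$ of the reward obey
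\begin{equation}\label{eq:dyn}
 \dot x_t=b_0(x_t)+\alpha_t b_1,\qquad d\theta_t=\mu(x_t)\,dt+\sigma\,dB_t,
\end{equation}
where $b_1$ is a constant vector and $B$ is a standard Brownian motion.
We write $z=(x,\theta)$.
A miner with cost $c$ earns $u(z_t)-c$ per unit of hash power and time while
mining, and $0$ otherwise.

\subsection{Definition of an equilibrium}
A single miner does not affect $z$. Hence the gain from choosing to mine at
time $t$ is $(Y_t-c)/\beta$, where
\begin{equation}\label{eq:Y}
 Y_t=\E[\hat Y_t\mid\mathcal F_t],\qquad
 \hat Y_t=\int_t^\infty\beta e^{-\beta(s-t)}u(z_s)\,ds,
\end{equation}
and $\mathcal F_t$ is the public information. We take $Y$ right-continuous.
The aggregate best response to a value $y$ is the interval
\[
 G(y)=\bigl[\,\nu\{c<y\},\ \nu\{c\le y\}\,\bigr].
\]
The correspondence $G$ is maximal monotone, and in particular has a closed
graph.

An \emph{equilibrium} from an initial state $z_0$ consists of a filtered
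probability space satisfying the usual conditions, an
$(\mathcal F_t)$-Brownian motion $B$, and a progressively measurable process
$\alpha$ such that, almost surely,
\begin{equation}\label{eq:eq}
 \alpha_t\in G(Y_t)\quad\text{for almost every }t.
\end{equation}
The filtration may be larger than that of $B$, so miners may try to coordinate
on signals unrelated to the reward.

\subsection{Assumptions and utility functions}
We make the following assumptions.
\begin{itemize}
\item[(A1)] For every input $\alpha$, the state stays in a compact convex
subset $\cX$ of a Euclidean space. The functions $b_0$ and $\mu$ are
Lipschitz, and for some $\kappa>0$,
\[
 \langle x-x',b_0(x)-b_0(x')\rangle\le-\kappa|x-x'|^2 .
\]
We put $\bar\mu=\max|\mu|$.
\item[(A2)] The function $u$ is continuous. On each bounded interval of
$\theta$, its difference quotients in $\theta$ are bounded below by a positive
constant, uniformly in $x$. Moreover,
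\[
 |u(x,\theta)|\le Ke^{\gamma|\theta|},\qquad
 |u(x,\theta)-u(x',\theta)|\le Ke^{\gamma|\theta|}|x-x'|
\]
for some $K,\gamma>0$ with $\gamma\bar\mu+\gamma^2\sigma^2/2<\beta$.
\item[(A3)] We have $\max_xu(x,\theta)<\underline c$ for some $\theta$, and
$\min_xu(x,\theta)>\overline c$ for some $\theta$.
\end{itemize}
None of these restricts the direction in which $u$ or $\mu$ depends on $x$.
The next two examples satisfy them with $\gamma=1$ whenever
$\bar\mu+\sigma^2/2<\beta$.

\emph{Example 1 (the $n$-miner utility).}
The state is the active hash power $\ell\in[0,1]$, which obeys
\begin{equation}\label{eq:ell}
 \dot\ell_t=\lambda(\alpha_t-\ell_t).
\end{equation}
In~\cite{toda}, each of $m$ identical participants obtains $R/m-d/m^2$, where
$R$ is the reward and $d>0$ measures the difficulty.\footnote{This expression
counts a miner's cost only in the event that the miner wins. If all
participants pay until the block is found, it becomes $(R-d)/m$.
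Theorem~\ref{thm:main} covers both conventions, whereas
Proposition~\ref{prop:loop} concerns that of~\cite{toda}.}
If each race involves $n\ge2$ miners drawn from the population, then
$\nu=\delta_0$ and
\begin{equation}\label{eq:toda}
 u(\ell,\theta)=\sum_{m=1}^n\binom{n-1}{m-1}\ell^{m-1}(1-\ell)^{n-m}
 \Bigl(\frac{e^\theta}{m}-\frac d{m^2}\Bigr).
\end{equation}
This function decreases in $\ell$ near $\ell=1$ whenever
$e^\theta/d>1/n+1/(n-1)$, so strategic complementarity fails.

\emph{Example 2 (difficulty adjustment and security).}
Let $x=(\ell,D)$, where $\ell$ obeys \eqref{eq:ell} and the difficulty obeys
$\dot D=\kappa_D(\ell+D_0-D)$.
Here $\kappa_D>0$, and $D_0>0$ is additional hash power that never leaves.
Let $\underline c>0$ and $u=e^\theta F(\ell)/D$, where $F$ is any positive
Lipschitz function describing the effect of security on the value of the coin.
The rectangle $[0,1]\times[D_0,D_0+1]$ is invariant. The dynamics are linear
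and stable, so (A1) holds after a linear change of coordinates.

\section{The general case}\label{sec:general}
\begin{thm}\label{thm:main}
Assume $\sigma>0$ and (A1)--(A3).
There are functions $Z_c:\cX\to\R$, $c\in[\underline c,\overline c]$,
nondecreasing in $c$ and Lipschitz in $x$ with a common constant, such that
the following hold for every initial state.
\begin{enumerate}
\item An equilibrium exists.
\item In every equilibrium, a revising miner with cost $c$ strictly prefers to
mine if $\theta_t>Z_c(x_t)$, and strictly prefers not to mine if
$\theta_t<Z_c(x_t)$.
\item The equilibrium is unique. That is, in all equilibria, $\alpha$ is the
same nonanticipating function of $B$, up to null sets.
\end{enumerate}
\end{thm}

We first normalize $u$ and prove existence. We then compare the largest and
the smallest values of $Y$ that can occur at a state, and finally show that
the resulting thresholds determine the path.

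\subsection{Normalization of the utility function}
For $a\in[0,1]$ and a $C^2$ function $\varphi$, put
\[
 \cL^a\varphi=\langle b_0(x)+ab_1,\nabla_x\varphi\rangle
 +\mu(x)\varphi_\theta+\tfrac{\sigma^2}2\varphi_{\theta\theta}.
\]
We omit $a$ when $\varphi$ depends only on $\theta$. Define
\[
 v_+(\theta)=\E\int_0^\infty\beta e^{-\beta t}
 \max_xu(x,\theta+\bar\mu t+\sigma B_t)\,dt,
\]
and define $v_-$ in the same way with $\min_x$ and $-\bar\mu$.
These functions are continuous, increasing, and $O(e^{\gamma|\theta|})$.
For every input $\alpha$ we have $v_-(\theta_t)\le Y_t\le v_+(\theta_t)$.
By (A3) and monotone convergence, there is $\bar\theta>0$ with
\begin{equation}\label{eq:dom}
 v_+(-\bar\theta)<\underline c,\qquad v_-(\bar\theta)>\overline c .
\end{equation}

Fix $\gamma'>\gamma$ with $\gamma'\bar\mu+\gamma'^2\sigma^2/2<\beta$.
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to
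$1$ on $[1,\infty)$. For $q\in\{\gamma,\gamma'\}$, put
\[
 W_q(\theta)=\chi(|\theta|-\bar\theta)\,e^{q|\theta|}.
\]
The function $\beta W_q-\cL W_q$ is bounded below, and it is at least a
positive multiple of $e^{q|\theta|}$ when $|\theta|\ge\bar\theta+1$.

Let $f(\theta)=\iota\int_0^\theta W_\gamma$ with $\iota>0$, and replace $u$ by
$u+f-\cL f/\beta$. By It\^o's formula, this adds $f(\theta_t)$ to $Y_t$.
Since $f=0$ on $[-\bar\theta,\bar\theta]$ and $\theta f(\theta)\ge0$,
\eqref{eq:dom} shows that the sign of $Y_t-c$ is unchanged for every
$c\in[\underline c,\overline c]$. Thus the equilibria are unchanged.
The replacement adds $\iota(W_\gamma-\cL W_\gamma/\beta)$ to the slope of $u$
in $\theta$. For small $\iota$, the new function therefore satisfies (A2) and
(A3), and has slope at least $k_0e^{\gamma|\theta|}$ everywhere, for some
$k_0>0$.

For the rest of this section, $u$, $K$, $v_\pm$, $\bar\theta$, and $W_q$ refer
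to the new function. In particular, $v_-(\theta)\to\infty$ as
$\theta\to\infty$. Put
\[
 C=\max\{2K/k_0,\ \mathrm{Lip}(\mu)/\kappa\}.
\]
On each sufficiently short piece of the segment from $(x,\theta)$ to
$(x',\theta+C|x-x'|)$, the gain in $u$ due to $\theta$ is at least the loss
due to $x$. Hence
\begin{equation}\label{eq:cone}
 u(x',\theta')-u(x,\theta)\ge k_0\,(\theta'-\theta-C|x-x'|)
 \quad\text{if }\theta'\ge\theta+C|x-x'|.
\end{equation}

\subsection{Existence of an equilibrium}
We discretize the noise and pass to a weak limit, as in~\cite{cdl}.
Put $A_t=\int_0^t\alpha_s\,ds$. The solution of \eqref{eq:dyn} depends
continuously on $(B,A)$ under locally uniform convergence.

For an integer $N$, replace $B$ by the linear interpolation $B^N$ of a simple
random walk with time step $1/N$ and space step $N^{-1/2}$, stopped at time
$N$. Consider inputs that vanish after time $N$ and, on each earlier cell
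$I_j=[j/N,(j+1)/N)$, equal a function $\alpha^{(j)}$ of the first $j$ steps.
These inputs form a finite-dimensional cube. By Kakutani's fixed point
theorem, one of them satisfies
\begin{equation}\label{eq:disc}
 \alpha^{(j)}\in G\Bigl(\E\Bigl[N\int_{I_j}\hat Y_t\,dt\Bigm|
 \text{first $j$ steps}\Bigr]\Bigr),\qquad 0\le j<N^2 .
\end{equation}

The corresponding pairs $(B^N,A^N)$ are tight. Passing to a subsequence and
using Skorokhod's representation, we may assume that they converge almost
surely to a pair $(B,A)$.
Independence of future increments from the past is preserved, so $B$ is a
Brownian motion in the augmented filtration of $(B,A)$.
The derivative $\alpha$ of $A$ has a predictable version, and
$\alpha^N\to\alpha$ weakly on bounded intervals.
The bound $\E e^{\gamma'\sigma|B^N_t|}\le2e^{\gamma'^2\sigma^2t/2}$ makes
$u(z^N_t)$ uniformly integrable under $e^{-\beta t}dt\,d\mathbb P$.
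Thus $\E\sup_{t\le T}|\hat Y^N_t-\hat Y_t|\to0$ for every $T$.

Let $a\in G(y)$ and $s<s'$, and let $H\ge0$ be a bounded continuous function
of the paths up to time $s$. We claim that
\[
 \E\Bigl[H\int_s^{s'}(\alpha_t-a)(\hat Y_t-y)\,dt\Bigr]\ge0 .
\]
Indeed, before the limit, every cell contained in $[s,s']$ contributes a
nonnegative amount by \eqref{eq:disc} and the monotonicity of $G$, and the two
boundary cells contribute $O(1/N)$.
By the monotone class theorem, the inequality extends to all bounded
nonnegative predictable weights on bounded intervals.
Hence $(\alpha_t-a)(Y_t-y)\ge0$ almost everywhere.
Letting $(y,a)$ run over a countable dense subset of the graph of $G$ and
using maximal monotonicity, we obtain \eqref{eq:eq}. This proves part~1).

\subsection{The largest and smallest equilibrium values}
Let $\mathcal E$ be the closure of the union of the supports of $(z_t,Y_t)$
over all initial states, all equilibria, and all $t\ge0$.
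By right-continuity, every equilibrium almost surely stays in $\mathcal E$ at
all times. Define
\[
 \Vu(z)=\max\{y:(z,y)\in\mathcal E\},\qquad
 \Vl(z)=\min\{y:(z,y)\in\mathcal E\}.
\]
By part~1), these functions are defined on all of $\cX\times\R$. They are
upper and lower semicontinuous, respectively, and
$v_-\le\Vl\le\Vu\le v_+$. Local extrema below are relative to $\cX\times\R$.

\begin{lem}\label{lem:visc}
Let $\varphi$ be $C^2$. If $\Vu-\varphi$ has a local maximum at $\hat z$, then
$\beta(\Vu-u)\le\cL^a\varphi$ at $\hat z$ for some $a\in G(\Vu(\hat z))$.
If $\Vl-\varphi$ has a local minimum at $\hat z$, then
$\beta(\Vl-u)\ge\cL^a\varphi$ at $\hat z$ for some $a\in G(\Vl(\hat z))$.
\end{lem}
\begin{proof}
We prove the first statement; the second is symmetric.
After adding a constant and $|z-\hat z|^4$ to $\varphi$, we have
$\varphi(\hat z)=\Vu(\hat z)$ and $\varphi-\Vu\ge|z-\hat z|^4$ near $\hat z$.
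Suppose that the statement fails. Since $G$ has a closed graph, for all small
$r\in(0,1)$ we have
\begin{equation}\label{eq:strict}
 \cL^a\varphi(z)-\beta(y-u(z))\le-r
 \quad\text{if }|z-\hat z|\le r,\ |y-\varphi(z)|\le r,\ a\in G(y).
\end{equation}
Put $\Delta_s=\varphi(z_s)-Y_s$. By the definition of $\mathcal E$, for some
equilibrium and some $t$, the event
$\Omega'=\{|z_t-\hat z|<r,\ \Delta_t<r^4\}$ has positive probability.
Let $\tau$ be the first time $s\ge t$ at which $|z_s-\hat z|\ge r$,
$\Delta_s\ge r$, or $s=t+1$. In each case,
$\Delta_\tau+r(\tau-t)\ge r^4$ on $\Omega'$.
By \eqref{eq:Y}, $Y$ is the sum of a martingale and $\int\beta(Y-u)\,ds$.
It\^o's formula, optional stopping, and \eqref{eq:strict} therefore give
\[
 r^4\le\E[\Delta_\tau+r(\tau-t)\mid\Omega']\le\E[\Delta_t\mid\Omega']<r^4,
\]
which is a contradiction.
\end{proof}

Where $\nu$ has an atom, nearly equal values can have very different best
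responses. We handle this by a small change of the value scale that is
strongly convex at the large atoms.

\begin{lem}\label{lem:psi}
For every $\eps\in(0,1/2)$ there are $\delta>0$ and a smooth function
$\psi:\R\to\R$ with
\[
 0\le\psi(v)-v\le\eps,\qquad|\psi'-1|\le\eps,\qquad\psi''\ge-\eps
\]
and the following property. If $|\psi(v)-v'|\le\delta$, $a\in G(v)$, and
$a'\in G(v')$, then $|a-a'|\le\eps$ or $\psi''(v)\ge1/\eps$.
\end{lem}
\begin{proof}
Let $c_1,\dots,c_k$ be the atoms of mass greater than $\eps/2$.
For small $r>0$, every closed interval of length at most $r$ that contains
none of them has mass at most $\eps$, and there is a smooth compactly
supported function $Q$ with $Q(v)=v-c_i$ for $|v-c_i|\le 2r$. Put
\[
 \psi(v)=v+\iota\sqrt{Q(v)^2+\iota^4},\qquad\delta=\iota^2 .
\]
Then $|\psi'-1|\le\iota|Q'|$ and $\psi''\ge-\iota|Q''|$, so the three bounds
hold for small $\iota>0$.
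If $|\psi(v)-v'|\le\delta$, then $|v-v'|\le\iota|Q(v)|+2\iota^2\le r$.
If no $c_i$ lies in the closed interval between $v$ and $v'$, then
$|a-a'|\le\eps$. Otherwise $|Q(v)|=|v-c_i|\le\iota|Q(v)|+2\iota^2$, so
$|Q(v)|\le4\iota^2$. In that case
$\psi''(v)=\iota^5(Q(v)^2+\iota^4)^{-3/2}\ge17^{-3/2}/\iota$, which exceeds
$1/\eps$ for small $\iota$.
\end{proof}

\subsection{Comparison of equilibrium values}
The next lemma is the main step. At a given network state, it says that the
most pessimistic equilibrium at a slightly higher reward values mining more
than the most optimistic equilibrium at the original reward.

\begin{lem}\label{lem:comp}
If $|\theta|\le\bar\theta$ and $\theta'>\theta+C|x-x'|$, then
$\Vu(x,\theta)<\Vl(x',\theta')$.
\end{lem}

We use the following form of~\cite[Theorem~3.2]{cil}.
Let $U$ and $U'$ be upper and lower semicontinuous, respectively, on a locally
compact subset of a Euclidean space. Let $T$ be $C^2$, and let
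$U(z)-U'(z')-T(z,z')$ have a local maximum at $(z,z')$.
Then for every $\iota>0$ there are symmetric matrices $X,X'$ with
\begin{equation}\label{eq:matrix}
 \mathrm{diag}(X,-X')\le\nabla^2T+\iota(\nabla^2T)^2
\end{equation}
and the following property. The quadruple $(z,U(z),\nabla_zT,X)$ is a limit of
quadruples $(z_k,U(z_k),\nabla\varphi_k(z_k),\nabla^2\varphi_k(z_k))$, where
$\varphi_k$ is $C^2$ and $U-\varphi_k$ has a local maximum at $z_k$.
The same holds for $(z',U'(z'),-\nabla_{z'}T,X')$ with local minima.

\begin{proof}
Suppose that the lemma fails at some pair of states, and let $2h_0>0$ be the
value of $\theta'-\theta-C|x-x'|$ for this pair. Put $g=k_0h_0/4$.

\emph{Choice of the test function.}
Let $W$ be a positive multiple of $W_{\gamma'}$ so small that
\begin{equation}\label{eq:W}
 \cL W\le\beta(W+g).
\end{equation}
The set
\[
 \mathcal K=\{(z,z'):\theta'\ge\theta-1,\ \Vu(z)-\Vl(z')-W(\theta)\ge-2\}
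\]
is compact. Indeed, it is closed, the inequality
$W(\theta)\le2+v_+(\theta)-v_-(\theta-1)$ bounds $\theta$, and then
$v_-(\theta')\le2+v_+(\theta)$ bounds $\theta'$.
Let $M$ bound $|\Vu(z)|$, $|\Vl(z')|$, $|u(z)|$, and $|u(z')|$ on
$\mathcal K$. Put $N=(C|b_1|+1)/(2\sigma^2)$, and choose $L$ with
\begin{equation}\label{eq:L}
 Le^{-N}\ge\max\{4M+4,\ \beta(2M+g)+1\}.
\end{equation}
Now let $\eps>0$ be small, with $C\eps\le h_0$. Take $\psi$ and $\delta$ from
Lemma~\ref{lem:psi}, and put $\zeta=\min\{\delta/L,h_0/2,1/2\}$. Define
\[
 \phi(r)=\int_0^rLe^{-Ns}\chi(s/\zeta)\,ds .
\]
Then $\phi=0$ on $(-\infty,0]$, $0\le\phi'\le L$, $\phi(1)\ge2M+2$, and
$\phi''=-N\phi'$ on $[\zeta,\infty)$.
For $h\ge h_0$ and $\theta'\ge\theta-1$, put
\begin{align*}
 r&=h+\theta-\theta'+C\sqrt{|x-x'|^2+\eps^2},\\
 \Psi_h(z,z')&=\psi(\Vu(z))-\Vl(z')-\phi(r)-W(\theta).
\end{align*}
The constants in the terms $O(\eps)$ below depend only on objects chosen
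before $\eps$.

\emph{Sliding.}
We have $\Psi_h\le-1$ outside $\mathcal K$, and also wherever $r\ge1$.
Hence $\sup\Psi_h\le-1$ for large $h$.
At the pair where the lemma fails, $\Psi_{h_0}\ge0$.
Since $\sup\Psi_h$ is $L$-Lipschitz in $h$, it equals $0$ for some $h\ge h_0$.
Fix this $h$. By upper semicontinuity, the supremum is attained at some
$(z,z')\in\mathcal K$. There $r<1$, so the constraint $\theta'\ge\theta-1$ is
inactive. Writing $v=\Vu(z)$, $v'=\Vl(z')$, and $p=\phi'(r)$, we have
\begin{equation}\label{eq:touch}
 \psi(v)-v'=\phi(r)+W(\theta).
\end{equation}

\emph{The inequality at the maximum.}
If a $C^2$ function $\varphi$ touches $\psi(\Vu)$ from above, then
Lemma~\ref{lem:visc} applied to $\psi^{-1}(\varphi)$ gives, at the touching
point and for some $a\in G(\Vu)$,
\[
 \beta\psi'(\Vu)(\Vu-u)+\frac{\sigma^2\psi''(\Vu)}{2\psi'(\Vu)^2}\,
 \varphi_\theta^2\le\cL^a\varphi .
\]
Apply the cited theorem with $U=\psi(\Vu)$, $U'=\Vl$, and
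$T=\phi(r)+W(\theta)$. The last inequality and the inequality for $\Vl$ in
Lemma~\ref{lem:visc} pass to the limiting quadruples, because $G$ has a closed
graph. Evaluating \eqref{eq:matrix} in the directions
$(\theta,\theta')=(1,1)$ and $(1,-1)$ shows that
\[
 X_{\theta\theta}-X'_{\theta\theta}\le W''+4\min\{0,\phi''(r)\}+o(1)
 \qquad(\iota\to0).
\]
Put $\xi=(x-x')/\sqrt{|x-x'|^2+\eps^2}$, so that
$\nabla_xT=-\nabla_{x'}T=pC\xi$. By (A1) and the choice of $C$,
\[
 C\langle\xi,b_0(x)-b_0(x')\rangle+\mu(x)-\mu(x')
 \le-C\kappa(|x-x'|-\eps)+C\kappa|x-x'|=C\kappa\eps .
\]
We subtract the inequality for $\Vl$ from that for $\psi(\Vu)$ and let
$\iota\to0$. For some $a\in G(v)$ and $a'\in G(v')$, we obtain
\[
 \beta\bigl[\psi'(v)(v-u(z))-v'+u(z')\bigr]+S
 \le Cp\bigl(\kappa\eps+|b_1||a-a'|\bigr)+\cL W+2\sigma^2\min\{0,\phi''(r)\},
\]
where
\[
 S=\frac{\sigma^2\psi''(v)}{2\psi'(v)^2}\,(p+W'(\theta))^2\ge-O(\eps).
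\]
By \eqref{eq:touch}, $v-v'\ge W(\theta)-\eps$. Using also \eqref{eq:W} and
$|\psi'-1|\le\eps$, we arrive at
\begin{equation}\label{eq:key}
 \beta\bigl[u(z')-u(z)-g\bigr]+S
 \le C|b_1|\,p\,|a-a'|+2\sigma^2\min\{0,\phi''(r)\}+O(\eps).
\end{equation}
We show that \eqref{eq:key} is impossible for small $\eps$.

\emph{The case $r\ge\zeta$.}
Here $\phi''(r)=-Np$ and $p\ge Le^{-N}$. By the choice of $N$, the right-hand
side of \eqref{eq:key} is at most $-Le^{-N}+O(\eps)$. The left-hand side is at
least $-\beta(2M+g)-O(\eps)$. This contradicts \eqref{eq:L}.

\emph{The case $r<\zeta$.}
Here $\theta'-\theta-C|x-x'|\ge h-r>h_0/2$, so $u(z')-u(z)\ge2g$ by
\eqref{eq:cone}. Thus \eqref{eq:key} gives
\begin{equation}\label{eq:key2}
 \beta g\le C|b_1|\,p\,|a-a'|-S+O(\eps).
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $\theta>\bar\theta$, then also $\theta'>\bar\theta$, and $a=a'=1$ by
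\eqref{eq:dom}.
\item If $\theta<-\bar\theta$, then \eqref{eq:touch} gives
$v'\le v+\eps\le v_+(-\bar\theta)+\eps<\underline c$, and $a=a'=0$.
\item If $|\theta|\le\bar\theta$, then $W(\theta)=W'(\theta)=0$, and
$0\le\psi(v)-v'\le L\zeta\le\delta$ by \eqref{eq:touch}.
By Lemma~\ref{lem:psi}, either $|a-a'|\le\eps$ or
$S\ge\sigma^2p^2/(8\eps)$. In the latter case,
$C|b_1|p-S\le2C^2|b_1|^2\eps/\sigma^2$.
\end{itemize}
In each of them, \eqref{eq:key2} yields $\beta g\le O(\eps)$, which is false
for small $\eps$.
\end{proof}

\subsection{Thresholds and uniqueness of the path}
For $c\in[\underline c,\overline c]$, define
\[
 Z_c(x)=\min\{\theta:\Vu(x,\theta)\ge c\}.
\]
By \eqref{eq:dom} and upper semicontinuity, the minimum exists and lies in
$[-\bar\theta,\bar\theta]$. It is nondecreasing in $c$.
We have $\Vu(x,\theta)<c$ for $\theta<Z_c(x)$. By Lemma~\ref{lem:comp}, we
have $\Vl(x',\theta')>c$ for $\theta'>Z_c(x)+C|x-x'|$.
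It follows that $Z_c$ is $C$-Lipschitz and, taking $x'=x$, that part~2) holds.
In particular, every equilibrium satisfies
\begin{equation}\label{eq:sand}
 \nu\{c:Z_c(x_t)<\theta_t\}\le\alpha_t\le\nu\{c:Z_c(x_t)\le\theta_t\}
 \quad\text{almost everywhere.}
\end{equation}

To prove part~3), we use an occupation estimate in the style of
Le~Gall~\cite{legall}.
Let $\alpha$ and $\alpha'$ satisfy \eqref{eq:dyn} and \eqref{eq:sand} on the
same filtered space, with the same $B$ and $z_0$.
Fix $T$ and put $\Lambda_t=\int_0^t|\alpha_s-\alpha'_s|\,ds$.
By (A1), $|x_t-x'_t|\le|b_1|\Lambda_t$. Hence there is a constant $C_T>0$ with
$|\theta_t-\theta'_t|+C|x_t-x'_t|\le C_T\Lambda_t$ on $[0,T]$.
For $\eps>0$, put $r_t=C_T\Lambda_t+\eps$ and $\Xi^c_t=\theta_t-Z_c(x_t)$.
Then \eqref{eq:sand} gives
$|\alpha_t-\alpha'_t|\le\nu\{c:|\Xi^c_t|\le r_t\}$, and therefore
\begin{equation}\label{eq:log}
 \log\frac{r_T}\eps\le C_T\int\!\!\int_0^T
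 \frac{\mathbf 1\{|\Xi^c_t|\le r_t\}}{r_t}\,dt\,\nu(dc).
\end{equation}
The processes $\Xi^c-\sigma B$ and $r$ are adapted and have Lipschitz paths,
with a deterministic constant independent of $c$ and $\eps$.
For $S_t=\sqrt{(\Xi^c_t)^2+r_t^2}$, It\^o's formula reads
\[
 dS=\frac{\Xi^c}S\,d\Xi^c+\frac rS\,dr+\frac{\sigma^2r^2}{2S^3}\,dt .
\]
The first two coefficients are bounded by $1$, and
$|S_T-S_0|\le|\Xi^c_T-\Xi^c_0|+|r_T-r_0|$.
Thus $\E\int_0^Tr^2S^{-3}dt$ is bounded uniformly in $c$ and $\eps$.
Since $r^2S^{-3}\ge2^{-3/2}/r$ when $|\Xi^c|\le r$, \eqref{eq:log} shows that
$\E\log(1+C_T\Lambda_T/\eps)$ stays bounded as $\eps\to0$.
Hence $\Lambda_T=0$ almost surely.

Finally, take two equilibria from $z_0$, possibly on different spaces.
We couple their paths $A$ and $A'$ so that they share $B$ and are
conditionally independent given $B$. As in the Yamada--Watanabe
construction~\cite[Section~5.3.D]{ks}, $B$ remains a Brownian motion in the
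joint filtration. Condition \eqref{eq:sand} concerns only the paths, so it is
preserved, and the preceding argument gives $A=A'$.
Applied to two copies of one equilibrium, this shows that $A$ is a function of
$B$. The function is nonanticipating because the increments of $B$ after time
$t$ are independent of $\mathcal F_t$. Applied to two arbitrary equilibria, it
shows that the function is always the same.
This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\medskip
In Example~2, the theorem implies that the initial state and the shocks to the
reward determine whether the hash power collapses. A change in expectations
alone cannot cause a collapse.
The assumption $\sigma>0$ cannot be dropped. In Example~1 with $\sigma=\mu=0$
and $d/n<e^{\theta_0}<d$, start at the zero of $u(\cdot,\theta_0)$. Then
$\alpha\equiv0$, $\alpha\equiv\ell_0$, and $\alpha\equiv1$ are all equilibria.

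\section{The one-dimensional case}\label{sec:one}
In this section, the state is $x=\ell$ with dynamics \eqref{eq:ell}, the drift
$\mu$ is constant, and $u$ is the original utility function.
Put $P(\ell,\theta)=\int_0^\ell u(s,\theta)\,ds$.
Let $\cC(a)$ be the integral over $[0,a]$ of the quantile function of
$\nu$.\footnote{Intuitively, $\cC(a)$ is the cost of operating the cheapest
fraction $a$ of the hash power.}
The function $\cC$ is convex, and $a\in G(y)$ if and only if $a$ maximizes
$ay-\cC(a)$ over $[0,1]$.
Let $\ell^*(\theta)$ be the largest maximizer of
$\Phi(\ell,\theta)=P(\ell,\theta)-\cC(\ell)$ over $\ell\in[0,1]$.

Hofbauer and Sorger~\cite{hs} observed that maximizers of a discounted
potential are equilibria of deterministic revision games.
Combining their observation with Theorem~\ref{thm:main} identifies the
equilibrium.

\begin{prop}\label{prop:pot}
Assume $\sigma>0$, (A2), (A3), and $\gamma|\mu|+\gamma^2\sigma^2/2<\rho$.
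Then the equilibrium maximizes
\[
 J(\alpha)=\E\int_0^\infty\rho e^{-\rho t}
 \Bigl[P(\ell_t,\theta_t)-\frac\lambda\beta\,\cC(\alpha_t)\Bigr]dt
\]
over all progressively measurable inputs. Moreover, $\ell^*$ is nondecreasing,
and for every initial state the equilibrium satisfies
\[
 \lim_{\lambda\to\infty}
 \E\int_0^\infty e^{-\rho t}\,|\ell_t-\ell^*(\theta_t)|\,dt=0 .
\]
\end{prop}
\begin{proof}
The laws of $(B,A)$ under which $B$ is a Brownian motion in the joint
filtration form a compact set. The first term of $J$ is continuous on this set
by the growth bound. The second term is upper semicontinuous because $\cC$ is
convex and bounded. Hence a maximizer $\alpha$ exists.
For any other input $\alpha'$ on the same space, compare $\alpha$ with
$\alpha+\eps(\alpha'-\alpha)$ and let $\eps\to0$. Using
\begin{equation}\label{eq:avg}
 \ell_t=e^{-\lambda t}\ell_0+\int_0^t\lambda e^{-\lambda(t-s)}\alpha_s\,ds,
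\end{equation}
Fubini's theorem, and the convexity of $\cC$, we obtain
\[
 \E\int_0^\infty e^{-\rho t}
 \bigl[(\alpha'_t-\alpha_t)Y_t-\cC(\alpha'_t)+\cC(\alpha_t)\bigr]dt\le0 .
\]
The choice $\alpha'_t=\max G(Y_t)$ gives \eqref{eq:eq}. Thus the maximizer is
an equilibrium, and by Theorem~\ref{thm:main} it is the only one.

Since $u$ is strictly increasing in $\theta$, every maximizer of $\Phi$ at
$\theta$ is at most every maximizer at any $\theta'>\theta$.
Thus $\ell^*$ is nondecreasing. Outside a countable set of $\theta$, it is
continuous and is the only maximizer. For each $t>0$, $\theta_t$ avoids this
set almost surely.
Under the input $\alpha_t=\ell^*(\theta_t)$, \eqref{eq:avg} therefore gives
$\ell_t\to\ell^*(\theta_t)$ as $\lambda\to\infty$, and $J$ tends to
$\E\int\rho e^{-\rho t}\max_\ell\Phi(\ell,\theta_t)\,dt$.
For any input, Jensen's inequality applied to \eqref{eq:avg} gives
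\[
 J(\alpha)\le\E\int_0^\infty\rho e^{-\rho t}\Phi(\ell_t,\theta_t)\,dt
 +\frac\rho\beta\,\cC(\ell_0).
\]
Hence, in equilibrium,
$\max_\ell\Phi(\ell,\theta_t)-\Phi(\ell_t,\theta_t)\to0$ in
$L^1(e^{-\rho t}dt\,d\mathbb P)$.
By uniqueness of the maximizer, $\ell_t\to\ell^*(\theta_t)$ in measure, and
bounded convergence completes the proof.
\end{proof}

Thus hysteresis disappears when miners can revise quickly, because the hash
power becomes a function of the current reward. Jumps remain at the rewards
where $\Phi$ has more than one maximizer.

At a finite revision rate, the past can still matter. We now compute its
effect in Example~1. Put $\eta=\rho/\lambda$ and
\[
 \omega(\ell)=\begin{cases}
 (\ell/\ell_0)^\eta&\text{if }\ell<\ell_0,\\
 \bigl((1-\ell)/(1-\ell_0)\bigr)^\eta&\text{if }\ell>\ell_0,
 \end{cases}
 \qquad w_m=\prod_{j=1}^{m-1}\Bigl(1+\frac\eta j\Bigr).
\]
The weight $\omega$ is the one found in~\cite{fp,bfp} under strategic
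complementarity. The integral
$I=\int_0^1\omega(\ell)u(\ell,\log R)\,d\ell$ is an increasing affine function
of $R$. We denote its zero by $R^*(\ell_0)$.

\begin{prop}\label{prop:loop}
Consider Example~1 with $\mu=0$ and initial reward $R=e^{\theta_0}$.
As $\sigma\to0$, the equilibrium path $\ell_t$ converges in probability,
uniformly on bounded intervals, to $1-(1-\ell_0)e^{-\lambda t}$ if
$R>R^*(\ell_0)$, and to $\ell_0e^{-\lambda t}$ if $R<R^*(\ell_0)$.
The rewards that start and sustain the mining are, respectively,
\begin{equation}\label{eq:thr}
 R^*(0)=d\,\frac{\sum_{m=1}^nw_{n+1-m}/m^2}{\sum_{m=1}^nw_{n+1-m}/m},\qquad
 R^*(1)=d\,\frac{\sum_{m=1}^nw_m/m^2}{\sum_{m=1}^nw_m/m}.
\end{equation}
For fixed $\eta$ and $n\to\infty$,
\begin{equation}\label{eq:asym}
 \frac{R^*(0)}d\sim\frac{\pi^2}{6\log n},\qquad
 \frac{R^*(1)}d=\begin{cases}
 \Theta(n^{-\eta})&\text{if }\eta<1,\\
 \Theta(n^{-1}\log n)&\text{if }\eta=1,\\
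 \Theta(n^{-1})&\text{if }\eta>1.
 \end{cases}
\end{equation}
\end{prop}
\begin{proof}
We omit the argument $\theta_0$. The coefficients $R/m-d/m^2$ in
\eqref{eq:toda} change sign at most once, from negative to positive.
By Descartes' rule of signs in the variable $\ell/(1-\ell)$, there is
$\ell^\circ\in[0,1]$ with $u<0$ on $(0,\ell^\circ)$ and $u>0$ on
$(\ell^\circ,1)$.

We first maximize $J_0(\ell)=\int_0^\infty\rho e^{-\rho t}P(\ell_t)\,dt$ over
the compact set of deterministic solutions of \eqref{eq:ell} from $\ell_0$.
Every maximizer is monotone. Otherwise, it contains a nonconstant loop, and by
the principle of optimality it is also optimal to repeat this loop forever.
But it is strictly better to stop at a point of the loop where $P$ is largest,
because $P$ is not constant on any interval.

Let $\ell^\uparrow$ and $\ell^\downarrow$ be the two paths in the statement,
which correspond to $\alpha\equiv1$ and $\alpha\equiv0$.
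For a monotone path, let $T(s)\in[0,\infty]$ be the time at which it first
reaches $s$. Then $J_0-P(\ell_0)$ equals
$\int_{\ell_0}^1e^{-\rho T(s)}u(s)\,ds$ for a nondecreasing path, and
$-\int_0^{\ell_0}e^{-\rho T(s)}u(s)\,ds$ for a nonincreasing path.
Along $\ell^\uparrow$ and $\ell^\downarrow$ we have $e^{-\rho T}=\omega$.
These two paths move at maximal speed, so the delay of any other path grows
with the distance from $\ell_0$. Consequently,
\[
 J_0(\ell)-J_0(\ell^\downarrow)=\int_0^1q(s)\omega(s)u(s)\,ds
\]
for a nonincreasing function $q:[0,1]\to[0,1]$.
For a nondecreasing path, $q$ equals $1$ below $\ell_0$ and
$e^{-\rho T}/\omega$ above it. For a nonincreasing path, $q$ equals
$1-e^{-\rho T}/\omega$ below $\ell_0$ and $0$ above it.
Since $(q-q(\ell^\circ))u\le0$, the integral is at most $q(\ell^\circ)I$, with
equality only if $q=q(\ell^\circ)$ almost everywhere.
Thus the unique maximizer is $\ell^\uparrow$ if $I>0$, and $\ell^\downarrow$
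if $I<0$.

As $\sigma\to0$, dominated convergence gives $J(\alpha)-\E J_0(\ell)\to0$
uniformly over all inputs. By Proposition~\ref{prop:pot}, the equilibrium then
satisfies $\E[\max J_0-J_0(\ell)]\to0$. Since $J_0$ is continuous on a compact
set and has a unique maximizer, the stated convergence follows.

By the beta integral,
$\int_0^1\ell^\eta\binom{n-1}{m-1}\ell^{m-1}(1-\ell)^{n-m}d\ell$ equals $w_m$
times a factor independent of $m$. This gives the formula for $R^*(1)$, and
the substitution $\ell\mapsto1-\ell$ gives that for $R^*(0)$.
Since $w_m\sim m^\eta/\Gamma(1+\eta)$, the ratio $R^*(1)/d$ has the order of
$n^{-\eta}\sum_{m\le n}m^{\eta-2}$, which yields the three cases in
\eqref{eq:asym}.
Finally, $w_{n+1-m}/w_n$ is at most $1$, and is at least $(1-\eps)^\eta-o(1)$
for $m\le\eps n$. After division by $w_n$, the two sums in $R^*(0)$ are
therefore asymptotic to $\pi^2/6$ and $\log n$.
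\end{proof}

\section{Numerical Analysis}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:thr}.
As $\eta\to\infty$, miners become myopic, and the interval $[R^*(1),R^*(0)]$
tends to $[d/n,d]$. This is the interval on which both pure equilibria
of~\cite{toda} exist.
As $\eta\to0$, it shrinks to the single reward
$d\sum_{m\le n}m^{-2}/\sum_{m\le n}m^{-1}$, at which the function $\ell^*$ of
Proposition~\ref{prop:pot} jumps from $0$ to $1$.

\begin{table}[h]
\centering
\caption{The hysteresis interval $[R^*(1)/d,\ R^*(0)/d]$.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$n$&$\eta\to0$&$\eta=1$&$\eta\to\infty$\\\hline
2&0.833&$[0.750,\ 0.900]$&$[0.500,\ 1]$\\
4&0.683&$[0.521,\ 0.785]$&$[0.250,\ 1]$\\
6&0.609&$[0.408,\ 0.717]$&$[0.167,\ 1]$\\
100&0.315&$[0.052,\ 0.377]$&$[0.010,\ 1]$\\\hline
\end{tabular}
\end{table}

These values qualify the recommendation in~\cite{toda} to start with a large
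reward and reduce it later. By \eqref{eq:asym}, a reduction to order $d/n$ is
possible only if the discount rate exceeds the revision rate.
For $n=100$ and patient miners, the sustaining reward is about $31$ times the
static value, while the starting reward is less than one third of the static
value.

\section{Conclusion}
Under (A1)--(A3), we proved that Brownian fluctuations of any positive size
give the macro model of mining a unique equilibrium, whatever the sign of the
interaction among miners.
For the symmetric utility of~\cite{toda}, we obtained the hysteresis loop in
closed form in the limit of small volatility with no drift.
The proof uses that all miners evaluate the future through a single value
$Y_t$, and that the dynamics are invariant under translation of $\theta$.
It therefore does not cover different revision rates, heterogeneity other than
an additive cost, or a mean-reverting reward.

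\end{document}
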